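# A Short Volume Proof of Perfect Separation in Sparse Bounded Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse Bounded Component Analysis separates bounded sources by maximizing a ratio of two volumes. Babatas and Erdogan proved that every global maximizer is a perfect separator when the mixing is noiseless and of full column rank, and the source samples lie in the unit $\ell_1$-norm ball and include its vertices. Their proof uses four inequalities, including Hadamard's, and their equality conditions. This note proves the same result, with its sign ambiguity made explicit, by comparing the volumes of two nested sets. After normalization, the overall system maps the ball into itself, and the objective is proportional to the fraction of the ball that is covered. Covering the tips of the ball forces a signed permutation.**

***Index Terms*—Bounded Component Analysis, Sparse Source Separation, Identifiability, Volume Maximization**

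## I. Introduction

Bounded Component Analysis (BCA) recovers sources from linear mixtures by using the shape of the set in which they lie, so the sources need not be independent [1]. Erdogan developed geometric criteria for sources in a box [2]. Babatas and Erdogan treated sparse sources by replacing the box with an $\ell_1$-norm ball [3], [4]. Their main theorem concerns noiseless (over)determined mixtures. It states that if the source samples include the vertices of the ball, then every global maximizer of their objective is a perfect separator. The proof in [4] bounds a determinant by column norms, through Hadamard's inequality.

Tatli and Erdogan later placed this result in the framework of Polytopic Matrix Factorization [5]. They allow other polytopes, and they weaken vertex inclusion to a scattering condition based on the maximum volume inscribed ellipsoid.

A parallel line of work concerns Craig's minimum volume enclosing simplex criterion [6]. Chan, Chi, Huang and Ma proved that it identifies the true simplex when the noiseless data include the vertices [7]. We borrow an observation that is standard in this area: a convex set enclosing such data encloses the whole underlying polytope.

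In this note, we apply that observation to the objective of [4] and settle the equality case by looking at the tips of the ball. The contribution is the proof. Its only tool, besides convexity, is that a linear map multiplies volume by the absolute value of its determinant.

Section II describes the model. Section III gives the theorem, its proof and a comparison with earlier proofs. Section IV derives the weighted and complex cases, and Section V concludes. Table I collects the notation.

| Notation | Meaning |
|---|---|
| $\mathbf{e}_j$ | $j$-th standard basis vector of $\mathbb{R}^p$ |
| $\mathcal{B}$ | unit $\ell_1$-norm ball, the convex hull of $\pm\mathbf{e}_1,\dots,\pm\mathbf{e}_p$ |
| $\mathbf{A}\mathcal{B}$ | image of $\mathcal{B}$ under the matrix $\mathbf{A}$ |
| $\operatorname{vol}$ | $p$-dimensional volume |
| $\hat{\mathbf{R}}(\mathcal{X})$ | sample covariance matrix of the samples $\mathcal{X}$ |

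TABLE I: Notation.

## II. The Sparse BCA Setup

We use the model of [4]:

- The source samples $\mathcal{S}=\{\mathbf{s}(1),\dots,\mathbf{s}(L)\}$ lie in $\mathcal{B}\subset\mathbb{R}^p$. No statistical model is imposed.
- The mixtures are $\mathbf{y}(n)=\mathbf{H}\mathbf{s}(n)$, where $\mathbf{H}\in\mathbb{R}^{q\times p}$ has rank $p$.
- A separator $\mathbf{W}\in\mathbb{R}^{p\times q}$ produces the output samples $\mathcal{Z}$, given by $\mathbf{z}(n)=\mathbf{W}\mathbf{y}(n)=\mathbf{G}\mathbf{s}(n)$ with $\mathbf{G}=\mathbf{W}\mathbf{H}$. Since $\mathbf{H}$ has a left inverse, every $p\times p$ matrix $\mathbf{G}$ arises in this way.

The separator is *perfect* if $\mathbf{G}$ has exactly one nonzero entry in each row and each column. A matrix of this form whose nonzero entries are $\pm1$ is a *signed permutation matrix*.

## III. Perfect Separation by Volume Comparison

### A. The Geometric Objective

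The criterion of [4] divides the volume of the covariance ellipsoid of the outputs by that of the smallest origin-centered $\ell_1$-norm ball containing them. Up to a constant factor, it is

$$J(\mathbf{W})=\frac{\sqrt{\det\hat{\mathbf{R}}(\mathcal{Z})}}{\rho^{\,p}},\qquad \rho=\max_{1\le n\le L}\|\mathbf{z}(n)\|_1, \tag{1}$$

defined whenever $\rho>0$. Since $\hat{\mathbf{R}}(\mathcal{Z})=\mathbf{G}\hat{\mathbf{R}}(\mathcal{S})\mathbf{G}^T$, we have

$$J(\mathbf{W})=c\,|\det(\mathbf{G}/\rho)|,\qquad c=\sqrt{\det\hat{\mathbf{R}}(\mathcal{S})}. \tag{2}$$

### B. Characterization of the Global Maxima

The hypothesis is the local dominance condition of [4].

**Assumption I:** The vertices $\pm\mathbf{e}_1,\dots,\pm\mathbf{e}_p$ are among the source samples.

These points lie in no common hyperplane, so $c>0$.

**Theorem** (Babatas and Erdogan [4])**:** In the setup of Section II and under Assumption I, the maximum of $J$ is $c$. It is attained if and only if

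$$\mathbf{G}=\alpha\mathbf{P} \tag{3}$$

for a real $\alpha\neq0$ and a signed permutation matrix $\mathbf{P}$. In particular, every global maximizer is a perfect separator.

**Proof:** Put $\mathbf{A}=\mathbf{G}/\rho$. Each point $\pm\mathbf{A}\mathbf{e}_j$ is an output sample divided by $\rho$, so it lies in $\mathcal{B}$. By convexity $\mathbf{A}\mathcal{B}\subseteq\mathcal{B}$, and hence

$$\frac{J(\mathbf{W})}{c}=|\det\mathbf{A}|=\frac{\operatorname{vol}(\mathbf{A}\mathcal{B})}{\operatorname{vol}(\mathcal{B})}\le 1. \tag{4}$$

If $\mathbf{G}=\alpha\mathbf{P}$, then $\rho=|\alpha|$ and equality holds.

Conversely, suppose that equality holds. Let $t$ be the largest absolute value of an entry in row $i$ of $\mathbf{A}$. Since $(\mathbf{A}\mathbf{x})_i\le t$ for all $\mathbf{x}\in\mathcal{B}$, the set $\mathbf{A}\mathcal{B}$ misses the open tip $\{\mathbf{x}:\|\mathbf{x}\|_1<1,\ x_i>t\}$ of $\mathcal{B}$. No volume is lost, so this open set is empty, which means $t\ge1$. The columns of $\mathbf{A}$ lie in $\mathcal{B}$, so a column attaining $t$ must be $\pm\mathbf{e}_i$. Taking $i=1,\dots,p$ accounts for all $p$ columns. Thus $\mathbf{A}$ is a signed permutation matrix, and $\mathbf{G}=\rho\mathbf{A}$. $\blacksquare$

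*Remark on signs:* Equation (19) of [4] calls $\mathbf{P}$ a permutation matrix. For $p\ge2$ this must be read as a signed permutation matrix. Indeed, negating one output leaves (1) unchanged, so $\mathbf{G}=\operatorname{diag}(-1,1,\dots,1)$ is a maximizer. The equality conditions listed in [4] also give signed permutations, and the perfect separation claim is unaffected.

### C. Comparison with Earlier Proofs

The proof in [4] first identifies $\rho$ with the induced $\ell_1$ matrix norm of $\mathbf{G}$ and writes that norm as a largest column sum. It then applies, each with its equality condition,

- the comparison of the $\ell_1$ and $\ell_\infty$ norms,
- the arithmetic-geometric mean inequality,
- the comparison of the $\ell_1$ and $\ell_2$ norms,
- Hadamard's determinant inequality.

One can bypass the first two steps by bounding every column norm by the largest. The shortened argument still passes to Euclidean norms and relies on Hadamard's inequality for the determinant bound.

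The result of [5] applies to more sample sets and implies the theorem after normalization. That route goes through the maximum volume inscribed ellipsoid of $\mathcal{B}$, identified there by John's theorem, and a tangency condition on polar sets.

The proof above needs none of these ingredients. The upper bound says that a subset has no more volume than the set containing it. The equality case says that a subset of full volume cannot miss a tip. The two sets, before division by $\rho$, already appear in Fig. 1 of [4], although the proof there does not compare their volumes.

## IV. Extensions

### A. Sources with Unequal Ranges

Perfect separation for a weighted ball is stated without proof in [4]. It follows by rescaling.

**Corollary 1:** Let $\mathbf{\Lambda}$ be a diagonal matrix with positive diagonal entries. Suppose that $\mathbf{H}$ has rank $p$, and that the source samples lie in $\mathbf{\Lambda}\mathcal{B}$ and include its vertices. Then $\mathbf{W}$ maximizes (1) if and only if $\mathbf{G}=\alpha\mathbf{P}\mathbf{\Lambda}^{-1}$, with $\alpha$ and $\mathbf{P}$ as in (3).

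**Proof:** Apply the theorem to the sources $\mathbf{\Lambda}^{-1}\mathbf{s}(n)$ and the mixing matrix $\mathbf{H}\mathbf{\Lambda}$, which produce the same mixtures. $\blacksquare$

### B. Complex Sources

For complex vectors and matrices, [4] uses the real representations

$$\dot{\mathbf{x}}=\begin{bmatrix}\operatorname{Re}\mathbf{x}\\ \operatorname{Im}\mathbf{x}\end{bmatrix},\qquad \Gamma(\mathbf{M})=\begin{bmatrix}\operatorname{Re}\mathbf{M}&-\operatorname{Im}\mathbf{M}\\ \operatorname{Im}\mathbf{M}&\operatorname{Re}\mathbf{M}\end{bmatrix}. \tag{5}$$

Its complex objective $J_c$ is (1) in dimension $2p$, evaluated on the outputs $\dot{\mathbf{z}}(n)=\Gamma(\mathbf{G})\dot{\mathbf{s}}(n)$.

**Corollary 2:** Suppose that $\mathbf{H}\in\mathbb{C}^{q\times p}$ has rank $p$, and that the vectors $\dot{\mathbf{s}}(n)$ lie in the unit $\ell_1$-norm ball of $\mathbb{R}^{2p}$ and include its vertices. Then $\mathbf{W}$ maximizes $J_c$ if and only if $\mathbf{G}=\alpha\mathbf{\Pi}\mathbf{D}$, where $\alpha>0$, $\mathbf{\Pi}$ is a permutation matrix, and $\mathbf{D}$ is diagonal with diagonal entries in $\{\pm1,\pm\mathrm{i}\}$.

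**Proof:** The value $J_c(\mathbf{W})$ is the real objective at $\Gamma(\mathbf{W})$ for the mixing matrix $\Gamma(\mathbf{H})$, which has rank $2p$. By the theorem, $\mathbf{G}=\mathbf{I}$ attains the maximum over all real separators. Hence $\mathbf{W}$ is optimal exactly when $\Gamma(\mathbf{G})/\alpha$ is a signed permutation matrix for some $\alpha>0$. By (5), this holds exactly when each row and each column of $\mathbf{G}/\alpha$ has a single nonzero entry, equal to $\pm1$ or $\pm\mathrm{i}$. $\blacksquare$

## V. Conclusion

In the noiseless, full column rank model with all vertices sampled, the sparse BCA objective measures how much of the $\ell_1$-norm ball is covered by its image under the normalized overall system. Full coverage requires a column at a tip on every axis. This proves the perfect separation theorem of Babatas and Erdogan and identifies all the maximizers.
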